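\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Rate}{Rate}
\DeclareMathOperator*{\argmin}{argmin}

\title{When Does Differentially Private Learning\\ Need a Larger Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Larger models often do better under differential privacy. Dimension-independent risk bounds explain why size need not hurt. We prove that privacy can make size \emph{necessary}. We study linear prediction from features that are compressible in a union of two orthonormal bases of $\R^d$. Without privacy, a single neuron attains the optimal, dimension-independent rate. With $(\eps,\delta)$-privacy, we determine the minimax risk of models with $k$ first-layer neurons up to logarithmic factors, for every $k$. The risk decreases polynomially in $k$ until $k\cdot\eps n\approx d$, where it becomes dimension-independent. The lower bound holds for every training algorithm and every architecture above the first layer. We also characterize the feature norms for which this phenomenon is absent. Models of bounded width admit a dimension-independent bound in terms of $\sqrt{\log(1/\delta)}/(\eps n)$ if and only if the norms embed uniformly into $\ell_p$ for some $1<p<2$. In that case one neuron suffices.
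\end{abstract}

\section{Introduction}

Experiments with differentially private fine-tuning repeatedly favor larger models~\cite{LTLH22,YNB22,DBH22}. Worst-case theory points the other way, because the price of privacy in convex optimization grows with the square root of the number of parameters~\cite{BST14}. Li et al.~\cite{LLH22} resolved part of this tension. They introduced restricted Lipschitz continuity, which asks that gradients concentrate near low-dimensional subspaces, and showed that it makes the error of unconstrained DP-SGD independent of the dimension.

Their result explains why size need not hurt, and leaves open why it should help. A larger model may of course fit the data better, but that advantage exists without privacy too. We want to know whether privacy itself can create a demand for capacity.

Generalized linear models isolate this issue. We observe $n$ examples $(a,y)$ whose features satisfy $\|a\|\le1$ in some norm, and compete with the solution of
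\[
\text{minimize}_{\|x\|_*\le1}\quad \E\,\ell(\ip xa;y),
\]
where $\ell$ is convex and Lipschitz. The benchmark is a single neuron, whatever model we choose to train. For the Euclidean norm, a private learner can also output a single neuron at no cost in the dimension~\cite{JT14,SSTT21,LLH22}. We study the following question:
\begin{quote}\centering
\emph{When is a small model enough for dimension-independent private learning, and how large must the model be otherwise?}
\end{quote}

We measure size by \emph{width}. A model has width $k$ if it reads its input through $k$ linear functionals and then computes anything it likes. This covers fully connected networks of any depth with $k$ units in the first layer, and heads attached to a frozen representation through a rank-$k$ bottleneck. Our contributions are as follows.

\begin{itemize}[leftmargin=7mm]
\item[(1)] We prove a tight trade-off between width and data (Theorem~\ref{thm:law}). Suppose the features have coefficients of $\ell_p$-norm at most one in a union of two orthonormal bases, where $1<p<2$, and let $q=p/(p-1)$. In high dimensions, the non-private minimax risk is $\Theta(n^{-1/q})$ at every width. For the hardest pair of bases, the private minimax risk at width $k$ is, up to logarithmic factors,
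\[
\min\Big\{1,\ (\eps n)^{-1/q}\Big(1+\frac{d}{k\,\eps n}\Big)^{\frac{q-2}{q(q+2)}}\Big\}.
\]
So on the same data and against the same benchmark, every narrow private model can have constant error while a wide one nearly matches the non-private rate. No public data is involved.

\item[(2)] We characterize the norms for which bounded width suffices (Theorem~\ref{thm:char}), for guarantees that depend on the privacy parameters as in~\cite{LLH22}. If a family of norms embeds uniformly into $\ell_p$ for some $p\in(1,2)$, one neuron attains a polynomial, dimension-independent rate. For every other family, no bounded width attains even a fixed constant error.
\end{itemize}

\section{Preliminaries}

\paragraph{Notation \& Terminology.}
We write $[n]=\{1,\dots,n\}$, and $B_p^D$ for the unit ball of $\ell_p^D$. Given $p\in(1,2)$, we set
\[
q=\frac p{p-1}>2,\qquad \beta=\frac1p-\frac12=\frac12-\frac1q,\qquad \gamma=\frac{q-2}{q(q+2)}=\frac{\beta}{q(1-\beta)} .
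\]
Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$ depend only on $p$. All maps are assumed measurable.

\subsection{Differential Privacy}

\begin{definition}[Approximate Differential Privacy~\cite{DR14}]
An algorithm $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in O]\le e^\eps\Pr[\mathcal M(\mathcal D')\in O]+\delta$ for every event $O$ and all datasets $\mathcal D,\mathcal D'$ that differ in one example.
\end{definition}

We assume $\eps\in(0,1]$ and $\delta\in(0,\frac12]$ throughout. Besides composition and post-processing, we use two facts from~\cite{DR14}. A statistic of $\ell_2$-sensitivity $\Delta$ becomes $(\eps,\delta)$-DP after adding Gaussian noise of standard deviation $C\Delta\sqrt{\log(1/\delta)}/\eps$ to each coordinate. For datasets that differ in $j$ examples, the defining inequality holds with parameters $(j\eps,je^{j\eps}\delta)$; this is group privacy.

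\subsection{Private Learning with Models of Bounded Width}

Let $X=(\R^d,\|\cdot\|)$ be a normed space, known to the learner, with dual norm $\|\cdot\|_*$. Examples $(a,y)$ satisfy $\|a\|\le1$ and $y\in[-1,1]$, and are drawn i.i.d.\ from an unknown distribution $\cP$. The loss $\ell(\cdot\,;y)$ is convex and $1$-Lipschitz. A predictor $h:\R^d\to\R$ has population risk $F(h)=\E\,\ell(h(a);y)$. Its \emph{excess risk} is $F(h)-\min_{\|x\|_*\le1}F(x)$, where $x$ stands for the predictor $\ip x\cdot$.

\begin{definition}[Width]
A predictor has width $k$ if it has the form $h(a)=g(Wa)$ for some $W\in\R^{k\times d}$ and $g:\R^k\to\R$.
\end{definition}

Both $W$ and $g$ may depend on the data. As in~\cite{SSTT21,LLH22}, the learned weights are unconstrained. We define
\[
\cE_k(X;n,\eps,\delta)=\inf_{\mathcal M}\ \sup_{\cP}\ \E\big[\text{excess risk of }\mathcal M\big],
\]
where $\mathcal M$ ranges over $(\eps,\delta)$-DP algorithms that map $n$ examples to a predictor of width $k$. This definition uses the absolute loss $\ell(u;y)=|u-y|$. All our upper bounds hold for every convex $1$-Lipschitz loss.

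Both lower bounds use the following observation. Suppose $y=S\alpha$ with $S\in\{\pm1\}$ and $\alpha>0$, and let $\bar h$ be $h/\alpha$ clipped to $[-1,1]$. Then
\begin{equation}\label{eq:clip}
|h(a)-y|\ge\alpha\big(1-S\bar h(a)\big).
\end{equation}

\section{Dimension-Independence via Width}

\subsection{Bounds for Excess Risk at a Given Width}

For an orthogonal matrix $U\in\R^{d\times d}$, let $A=[\,I\ \ U\,]\in\R^{d\times2d}$. We call its columns \emph{atoms}. Let $X_U$ be $\R^d$ with unit ball $\{Az:\|z\|_p\le1\}$, so that $\|x\|_*=\|A^\top x\|_q$. This is the classical two-basis model of compressible signals~\cite{DH01}. It is also a simple model of a representation that stores more features than it has dimensions~\cite{E22}. Define
\[
\Rate(N,K)=\min\big\{1,\ N^{-1/q}(1+K/N)^{\gamma}\big\}.
\]

\begin{theorem}[Width--Data Trade-off]\label{thm:law}
Fix $p\in(1,2)$.
\begin{enumerate}[label=(\roman*)]
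\item For every $U$, a non-private linear predictor has expected excess risk $O(n^{-1/q})$ on $X_U$. For all $k,n,\eps,\delta$,
\[
\cE_k(X_U;n,\eps,\delta)\lesssim\Rate\Big(\frac{\eps n}{\log(1/\delta)},\ \frac{d\log(2d)}k\Big).
\]
\item For every $d$ there is a single $U$ such that, for all $k$ and $\eps$, all $n\le cd/\log(2d)$ and all $\delta\le c/n$,
\[
\cE_k(X_U;n,\eps,\delta)\gtrsim\Rate\Big(\eps n,\ \frac d{k\log(2d)}\Big).
\]
For this $U$ and these $n$, every learner, private or not and of any width, has worst-case expected excess risk $\Omega(n^{-1/q})$.
\end{enumerate}
\end{theorem}

In part (i), training and prediction only require solving convex programs of polynomial size.

\begin{remark}
At constant accuracy, a typical $U$ is already as hard as possible. Let $d$ be large and $U$ Haar-random. With probability at least $1-2^{-d}$, Lemma~\ref{lem:block} below applies with $t=1$ and $b=d$. Together with part (i), it shows that for $k\le d$ and $\delta\le c/n$, reaching a small constant error takes
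\[
n=\widetilde\Theta\big((d/k)^{\beta}/\eps\big)
\]
examples, up to factors logarithmic in $d$ and $1/\delta$. Without privacy, $O(1)$ examples and one neuron suffice.
\end{remark}

\begin{remark}
There is no conflict with~\cite{LLH22}. Those bounds scale with the Euclidean norm of the benchmark, which here can be of order $d^\beta$. Theorem~\ref{thm:law} shows that for narrow models a polynomial dependence on $d$ survives every change of optimizer or noise distribution.
\end{remark}

\subsection{Norms for Which Bounded Width Suffices}

\begin{theorem}[Characterization]\label{thm:char}
For any family $\mathcal X$ of finite-dimensional normed spaces, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There are $p\in(1,2)$ and $C_0<\infty$ such that every $X\in\mathcal X$ has a linear map $\iota$ into some $\ell_p^D$ with $\|a\|/C_0\le\|\iota a\|_p\le\|a\|$ for all $a$.
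\item There are $C_1,c_1>0$ such that, for every $X\in\mathcal X$ and all $n,\eps,\delta$, an $(\eps,\delta)$-DP algorithm outputs a linear predictor with expected excess risk at most
\[
C_1\Big(\frac{\sqrt{\log(1/\delta)}}{\eps n}\Big)^{c_1}.
\]
\item There are $k$ and $n$ such that $\cE_k(X;n,1,e^{-3n})\le1/5$ for every $X\in\mathcal X$.
\end{enumerate}
\end{theorem}

\begin{remark}
At bounded width, condition (c) follows from any dimension-independent bound that tends to zero with $1/n$ and $\sqrt{\log(1/\delta)}/(\eps n)$, as those of~\cite{LLH22} do. It also follows from dimension-independent learning under pure DP. It does not cover algorithms whose sample size must grow linearly in $\log(1/\delta)$. The lower bound in Theorem~\ref{thm:law} does cover them.
\end{remark}

\begin{remark}
Euclidean spaces satisfy (a), since they embed almost isometrically into every $\ell_p$. The spaces $\ell_p^d$ with $1<p<2$ satisfy it trivially. For the latter, Lemmas~\ref{lem:erm} and~\ref{lem:sketch} give a linear predictor with excess risk $O((\log(1/\delta)/(\eps n))^{1/q})$. So the need for width in Theorem~\ref{thm:law} is caused by the second basis.
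\end{remark}

\subsection{Overview of Proof Techniques}

Gaussian noise of scale $\tau$ in the weights changes the prediction at $a$ by about $\tau\|a\|_2$. For a compressible input, most of $\|a\|_2$ comes from a few large coefficients. A model of width $k$ can recover about $k/\log d$ of them and cancel the noise that they pick up. It then evaluates this recovered part with a second private copy of the weights, whose noise is heavy-tailed and adapted to $\ell_p$. Thus the extra neurons serve to protect the prediction from the privacy noise.

The lower bound shows that a model cannot do better. We add to each input a Gaussian combination of $O(k)$ random atoms. The benchmark barely notices this nuisance. If the two bases are incoherent, however, no functional avoids most atoms of both. Through any $k$ measurements the nuisance then acts like isotropic noise, and so every model of width $k$ behaves like a function of the signal with a small Lipschitz constant. A fingerprinting argument shows that a private algorithm cannot produce a useful function of this kind.

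For Theorem~\ref{thm:char}, duality turns the absence of an embedding into a nuisance that hides the signal from any bounded number of measurements. This time the nuisance is a $\frac12$-stable random vector.

\subsection{Proof of Theorem~\ref{thm:law}(i)}

The next two lemmas concern examples $(z,y)$ with $z\in B_p^D$, and benchmarks in $\mathcal V=V\cap B_q^D$ for a subspace $V\subseteq\R^D$. For a batch of $m$ examples, define
\begin{equation}\label{eq:erm}
\hat v=\argmin_{v\in\mathcal V}\ \frac1m\sum_{i=1}^m\ell(\ip v{z_i};y_i)+m^{-1/q}\Psi(v),
\qquad \Psi(v)=\frac{\|v\|_q^q}q+\frac{\|v\|_2^2}{2D^{2\beta}}.
\end{equation}

\begin{lemma}\label{lem:erm}
We have $\E F(\hat v)-\min_{\mathcal V}F\lesssim m^{-1/q}$. If $v,v'$ solve~\eqref{eq:erm} on batches that differ in one example, then
\begin{equation}\label{eq:stab}
\|v-v'\|_2\le\frac{4D^\beta}{\sqrt m},\qquad
\sum_j\max\{|v_j|,|v'_j|\}^{q-2}(v_j-v'_j)^2\le\frac{32}m .
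\end{equation}
\end{lemma}

\begin{proof}
Let $\rho=\ip{\nabla\Psi(v)-\nabla\Psi(v')}{v-v'}$. For real $u,w$,
\[
(|u|^{q-2}u-|w|^{q-2}w)(u-w)=\tfrac12(|u|^{q-2}+|w|^{q-2})(u-w)^2+\tfrac12(|u|^{q-2}-|w|^{q-2})(u^2-w^2),
\]
and the last term is nonnegative. Hence
\begin{equation}\label{eq:rho}
\rho\ge\frac12\sum_j\max\{|v_j|,|v'_j|\}^{q-2}(v_j-v'_j)^2+D^{-2\beta}\|v-v'\|_2^2 .
\end{equation}
Since $\max\{|v_j|,|v_j'|\}\ge|v_j-v_j'|/2$, this gives $\|v-v'\|_q\le2\rho^{1/q}$.

Let $L,L'$ be the two empirical risks. First-order optimality and convexity give
\[
L(v')-L(v)\ge m^{-1/q}\ip{\nabla\Psi(v)}{v-v'},
\]
and the same inequality with the roles exchanged. Adding the two,
\[
m^{-1/q}\rho\le(L-L')(v')-(L-L')(v)\le\frac2m\|v-v'\|_q\le\frac4m\rho^{1/q}.
\]
So $\rho\le4^p/m\le16/m$, and~\eqref{eq:stab} follows from~\eqref{eq:rho}.

We also get $\|v-v'\|_q\lesssim m^{-1/q}$. Thus replacing an example changes the loss at any point by $O(m^{-1/q})$, which bounds the expected generalization gap~\cite[Lemma 7]{BE02}. Finally, $0\le\Psi\le1$ on $\mathcal V$, so the regularizer costs at most $m^{-1/q}$.
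\end{proof}

Split the dataset into $T=\lfloor n/m\rfloor$ disjoint batches. Let $\hat v_1,\dots,\hat v_T$ be their solutions and $\bar v$ the average. By convexity, $\bar v$ also has expected excess risk $O(m^{-1/q})$.

We now construct a private version of $\bar v$. Let $\Pi$ be a Poisson process on $[D]\times(0,1]$, independent of the data, with intensity $mr^{q-1}dr$ on each copy of $(0,1]$. Let
\[
\chi(u)=\operatorname{sign}(u)\min\{(|u|-1)_+,1\}.
\]
Define two vectors indexed by the points $(j,r)\in\Pi$:
\[
H(v)_{j,r}=\chi(v_j/r),\qquad \Phi(z)_{j,r}=\frac{z_j}{mr^{q-1}\ln2}.
\]
Let $H^\circ(v)$ be the Euclidean projection of $H(v)$ onto the ball of radius $\sqrt m$. Since $\Phi$ is linear, we can define $\tilde v\in\R^D$ by
\[
\ip{\tilde v}z=\Big\langle Z+\frac1T\sum_{i=1}^TH^\circ(\hat v_i),\ \Phi(z)\Big\rangle,\qquad Z\sim\cN(0,I).
\]

\begin{lemma}\label{lem:sketch}
For every dataset and every $z\in B_p^D$, we have $\E|\ip{\tilde v-\bar v}z|\lesssim m^{-1/q}$. The vector $\tilde v$ is $(\eps,\delta)$-DP if either $T\ge C\log(1/\delta)/\eps$ or $T\ge C\sqrt{m\log(1/\delta)}/\eps$.
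\end{lemma}

\begin{proof}
\textbf{Bounding the error.} Fix $v\in B_q^D$. For $|u|\le1$ we have $\int_0^1\chi(u/r)\,dr=u\ln2$. Hence $\E\ip{H(v)}{\Phi(z)}=\ip vz$.

We may ignore coordinates with $z_j=0$. Call a point $(j,r)$ \emph{low} if $r\le r_j:=(|z_j|^p/m)^{1/q}$, and \emph{high} otherwise. Using $p/q=p-1$,
\[
\E\sum_{\text{low}}|\Phi(z)_{j,r}|\lesssim\sum_j|z_j|r_j\le m^{-1/q},\qquad
\E\sum_{\text{high}}\Phi(z)_{j,r}^2\lesssim\frac1m\sum_jz_j^2r_j^{2-q}\le m^{-2/q}.
\]
Recall that $|\chi|\le1$. The first estimate bounds the mean absolute deviation of the low part of $\ip{H(v)}{\Phi(z)}$, and the second bounds the variance of the high part. Together they also bound $\E\|\Phi(z)\|_2$. Therefore
\[
\E|\ip{H(v)}{\Phi(z)}-\ip vz|+\E|\ip Z{\Phi(z)}|\lesssim m^{-1/q}.
\]

It remains to account for the projection. The number $N_v$ of points with $r<|v_j|$ is Poisson with mean $m\|v\|_q^q/q\le m/2$. The projection has an effect only if $N_v>m$, and it can only shrink coordinates. By the Mecke formula for Poisson processes and Chebyshev's inequality, it adds an expected error of at most
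\[
\E\Big[\mathbf 1\{N_v>m\}\sum_{\Pi}|H(v)_{j,r}\Phi(z)_{j,r}|\Big]=\Pr[N_v\ge m]\sum_j|v_jz_j|\le\frac2m .
\]
Averaging over $v=\hat v_1,\dots,\hat v_T$ proves the first claim.

\medskip\noindent\textbf{Bounding the sensitivity.} Fix two neighboring datasets. They differ in at most one batch, with solutions $v$ and $v'$. Given $\Pi$, the averages to which $Z$ is added differ in $\ell_2$-norm by at most $\min\{2\sqrt m,\sqrt Y\}/T$, where $Y=\|H(v)-H(v')\|_2^2$. This proves privacy under the second condition.

For the first condition, write $Y=\sum_\Pi u(j,r)$. Here $0\le u(j,r)\le\min\{4,(v_j-v_j')^2/r^2\}$, and $u(j,r)=0$ when $r\ge\max\{|v_j|,|v'_j|\}$. By~\eqref{eq:stab}, $\E Y\le32/(q-2)$. Since $e^{u/4}-1\le u/2$ on $[0,4]$, the exponential formula for Poisson sums gives $\E e^{Y/4}\le e^{\E Y/2}$. So $Y\lesssim\log(1/\delta)$ except with probability $\delta/2$. For all other $\Pi$, apply the Gaussian mechanism with parameters $(\eps,\delta/2)$.
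\end{proof}

The extra neurons enter through the next lemma. It uses the matrix deviation inequality~\cite[Theorem 9.1.1]{Ver18}: if $W_0\in\R^{l\times d}$ has i.i.d.\ standard Gaussian entries and $\mathcal T\subset\R^d$, then
\begin{equation}\label{eq:dev}
\E\sup_{u\in\mathcal T}\Big|\frac{\|W_0u\|_2}{\sqrt l}-\|u\|_2\Big|\lesssim\frac1{\sqrt l}\,\E_{Z\sim\cN(0,I)}\sup_{u\in\mathcal T}|\ip Zu| .
\end{equation}

\begin{lemma}\label{lem:decode}
Let $W_0\in\R^{(k-1)\times d}$ be standard Gaussian. One can compute from $W_0$ and $W_0a$ a vector $\hat z\in B_p^{2d}$ such that $\E\|a-A\hat z\|_2\lesssim(\log(2d)/k)^\beta$ for every $a$ in the unit ball of $X_U$.
\end{lemma}

\begin{proof}
Let $s=(k-1)/\log(2d)$. If $s<1$, take $\hat z=0$ and use $\|a\|_2\le\|A\|_{\rm op}=\sqrt2$. Otherwise, let $\hat z$ minimize $\|W_0a-W_0Az\|_2$ over $z\in\mathcal K=B_p^{2d}\cap s^{1/q}B_1^{2d}$.

Write $a=Az$ with $\|z\|_p\le1$, and let $z'$ keep the coordinates of $z$ that exceed $s^{-1/p}$ in absolute value. Then $z'\in\mathcal K$ and $\|z-z'\|_2\le s^{-\beta}$. Apply~\eqref{eq:dev} to $\mathcal T=a-A\mathcal K$, and compare $\hat z$ with $z'$. Since the atoms are unit vectors,
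\[
\E\|a-A\hat z\|_2\le\|a-Az'\|_2+C\,\frac{s^{1/q}\sqrt{\log(2d)}}{\sqrt{k-1}}\lesssim s^{-\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(i)]
Represent each training feature as $a=Az$ with $\|z\|_p$ minimal. Take $D=2d$ and $V=\operatorname{range}(A^\top)$. For $v=A^\top x$ we have $\ip vz=\ip xa$, $\|v\|_q=\|x\|_*$ and $\|v\|_2=\sqrt2\|x\|_2$. Lemma~\ref{lem:erm} with $m=n$ gives the non-private claim.

For the private claim, let $N=\eps n/\log(1/\delta)$ and $K=d\log(2d)/k$, and suppose $1\le m\le cN$. Write $\bar v=A^\top\bar x$. By~\eqref{eq:stab}, the $\ell_2$-sensitivity of $\bar x$ is $O(d^\beta\sqrt m/n)$. We release
\[
\tilde x=\bar x+\cN(0,\tau^2I),\qquad \tau=Cd^\beta\sqrt m/N,
\]
together with $\tilde v$ from Lemma~\ref{lem:sketch}. Each release is $(\eps/2,\delta/2)$-DP. Draw $W_0$ independently, and output
\[
h(a)=\ip{\tilde x}a-\ip{\tilde x}{A\hat z}+\ip{\tilde v}{\hat z}.
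\]
This is a function of $\ip{\tilde x}a$ and $W_0a$, so it has width $k$. Moreover,
\[
h(a)-\ip{\bar x}a=\ip{\tilde x-\bar x}{a-A\hat z}+\ip{\tilde v-\bar v}{\hat z}.
\]
For a fresh example, $(a,\hat z)$ is independent of the training data and both releases. Lemmas~\ref{lem:erm}--\ref{lem:decode} and the Lipschitz property of $\ell$ therefore bound the expected excess risk by
\[
O\big(m^{-1/q}+K^\beta\sqrt m/N\big).
\]
Choose $m=\lfloor cN(1+K/N)^{-\beta/(1-\beta)}\rfloor$. The ratio of the second term to the first is $K^\beta m^{1-\beta}/N\le1$, so the bound is $O(N^{-1/q}(1+K/N)^\gamma)$. If this choice gives $m=0$, then $\Rate(N,K)\gtrsim1$. In that case we output the zero predictor, whose excess risk is at most $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}(ii)}

We first bound how much a small part of the data distribution can influence a private algorithm.

\begin{lemma}\label{lem:amp}
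Let an $(\eps,\delta)$-DP algorithm have finitely many outputs. Let $Q$ and $Q_0$ be its output laws on $n$ i.i.d.\ examples from $(1-\pi)\cP_0+\pi\cP_1$ and from $\cP_0$, respectively. If $\eps n\pi\le1$, then
\[
\sum_o\big(\sqrt{Q(o)}-\sqrt{Q_0(o)}\big)^2\lesssim(\eps n\pi)^2+\delta n\pi .
\]
\end{lemma}

\begin{proof}
Condition on which examples come from $\cP_1$, and let $Y\sim\mathrm{Bin}(n,\pi)$ be their number. By group privacy, the conditional probability of an event $O$ lies between $e^{-\eps Y}Q_0(O)-\delta Y$ and $e^{\eps Y}(Q_0(O)+\delta Y)$. We have $\E e^{\pm\eps Y}=1+O(\eps n\pi)$ and $\E Ye^{\eps Y}=O(n\pi)$. Hence
\[
|Q(O)-Q_0(O)|\le\eps'Q_0(O)+\delta',\qquad \eps'=C\eps n\pi,\quad\delta'=C\delta n\pi .
\]
Applying this to the events $\{Q>(1+\eps')Q_0\}$ and $\{Q<(1-\eps')Q_0\}$ gives $\sum_o(|Q-Q_0|-\eps'Q_0)_+\le2\delta'$. Pointwise,
\[
(\sqrt Q-\sqrt{Q_0})^2\le\min\Big\{|Q-Q_0|,\frac{(Q-Q_0)^2}{Q_0}\Big\}\le4\eps'^2Q_0+2(|Q-Q_0|-\eps'Q_0)_+ ,
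\]
as one sees by comparing $|Q-Q_0|$ with $2\eps'Q_0$. Sum over $o$.
\end{proof}

The next lemma is a fingerprinting bound for nonlinear outputs. Its dependence on $\delta$ does not involve the dimension.

\begin{lemma}\label{lem:finger}
Let an $(\eps,\delta)$-DP algorithm output an odd $\Lambda$-Lipschitz function $f:\R^b\to[-1,1]$. Put $\lambda=\min\{\Lambda,1\}$ and $M=\lceil2/\lambda^2\rceil$. Let $G_i=\theta+\xi_i$ for $i\in[M]$, where $\theta,\xi_1,\dots,\xi_M$ are independent $\cN(0,I_b)$. Given $G=(G_1,\dots,G_M)$, run the algorithm on $n$ i.i.d.\ examples from
\[
\Big(1-\frac1t\Big)\mathcal R+\frac1{tM}\sum_{i=1}^M\mathcal R_{G_i},
\]
where $t\ge1$, and $\mathcal R$ and $(\mathcal R_u)_{u\in\R^b}$ are fixed distributions. Then
\[
\E f(G_1)\lesssim\frac{\lambda\eps n}t+\sqrt{\frac{\delta n}t}.
\]
\end{lemma}

\begin{proof}
We may assume $\lambda\eps n/t\le1$. By Arzel\`a--Ascoli, the odd $\Lambda$-Lipschitz functions into $[-1,1]$ are compact under uniform convergence on bounded sets. Rounding the output to a fine finite net preserves privacy and changes $\E f(G_1)$ arbitrarily little. So we may assume that there are finitely many outputs.

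Let $\phi_f(G)$ be the square root of the probability of output $f$ given $G$. The vector $\phi(G)$ has unit Euclidean norm. Let $\psi(\theta)=\E[\phi(G)\mid\theta]$, so that $\|\psi(\theta)\|_2\le1$.

Changing one $G_i$ changes a mixture component of weight $\pi=1/(tM)\le1/2$, and $\eps n\pi\le1$. Apply Lemma~\ref{lem:amp} twice, with $\cP_0$ the normalized mixture of the other components. It shows that $\phi(G)$ moves by a squared distance of $O((\eps n\pi)^2+\delta n\pi)$. By the Efron--Stein inequality, for every $\theta$,
\begin{equation}\label{eq:ES}
\E\big[\|\phi(G)-\psi(\theta)\|_2^2\mid\theta\big]\le\kappa:=C\Big(\frac{\lambda^2\eps^2n^2}{t^2}+\frac{\delta n}t\Big).
\end{equation}

Differentiating the Gaussian density gives $\nabla\psi_f(\theta)=\E[\phi_f(G)\sum_i\xi_i\mid\theta]$. The coordinates of $M^{-1/2}\sum_i\xi_i$ are centered and orthonormal in $L_2$. Bessel's inequality and~\eqref{eq:ES} therefore yield
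\begin{equation}\label{eq:bessel}
\sum_f\|\nabla\psi_f(\theta)\|_2^2\le M\sum_f\operatorname{Var}(\phi_f(G)\mid\theta)\le M\kappa .
\end{equation}

Let $\tilde f(\theta)=\E_\xi f(\theta+\xi)$. This function is odd, so its Gaussian mean is zero. It is $\Lambda$-Lipschitz, and also $1$-Lipschitz because $\nabla\tilde f(\theta)=\E_\xi[f(\theta+\xi)\xi]$. Since $\sum_f|\phi_f^2-\psi_f^2|\le2\|\phi-\psi\|_2$,
\[
\E f(G_1)=\E\sum_f\phi_f(G)^2f(G_1)\le2\sqrt\kappa+\sum_f\operatorname{Cov}\big(\psi_f(\theta)^2,\tilde f(\theta)\big).
\]
The Gaussian covariance identity states that
\[
\operatorname{Cov}(u(\theta),w(\theta))=\int_0^1\E\big\langle\nabla u(\theta),\nabla w(r\theta+\sqrt{1-r^2}\,\theta')\big\rangle\,dr,
\]
where $\theta'$ is an independent copy of $\theta$. So the sum of covariances is at most $2\lambda\,\E\sum_f\psi_f\|\nabla\psi_f\|_2$. By Cauchy--Schwarz and~\eqref{eq:bessel}, this is at most $2\lambda\sqrt{M\kappa}\le4\sqrt\kappa$.
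\end{proof}

We need incoherent bases. By Kashin's theorem~\cite{Kas77,Sza78}, there is an absolute $c_0>0$ such that a Haar-random orthogonal $U\in\R^{b\times b}$ satisfies
\begin{equation}\label{eq:kashin}
\|w\|_1+\|U^\top w\|_1\ge c_0\sqrt b\,\|w\|_2\quad\text{for all }w\in\R^b
\end{equation}
with probability at least $1-2^{-b}$. We call such a $U$ a \emph{Kashin matrix}.

\begin{lemma}\label{lem:smooth}
Let $U\in\R^{b\times b}$ be a Kashin matrix, and let $s=Ck$ for a large absolute integer $C$. Put
\[
\zeta=s^{-1/p}\sum_{i=1}^sZ_i\omega_i,
\]
where the $\omega_i$ are uniformly random columns of $[\,I\ \ U\,]$, the $Z_i$ are $\cN(0,1)$, and all are independent. Let $S$ be an independent uniform sign. For every $\bar h:\R^b\to[-1,1]$ of width $k$, there is an odd function $f:\R^b\to[-1,1]$ with Lipschitz constant $O((k/b)^\beta)$ such that
\[
\big|\E\,S\bar h(Sb^{-1/p}u+\zeta)-f(u)\big|\le0.1\quad\text{for all }u\in\R^b .
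\]
\end{lemma}

\begin{proof}
The function $\bar h$ depends only on the orthogonal projection of its input onto a subspace $E$ of dimension at most $k$. For a unit vector $w$, we have $\E\ip w{\omega_1}^2=1/b$, and~\eqref{eq:kashin} gives $\E|\ip w{\omega_1}|\ge c_0/(2\sqrt b)$. By the Paley--Zygmund inequality,
\[
\Pr\big[|\ip w{\omega_1}|\ge c_0/(4\sqrt b)\big]\ge c_0^2/16 .
\]
For unit $w\in E$, these events are unions of two halfspaces with normals in $E$, so they form a class of VC dimension $O(k)$. The expected uniform deviation of their empirical frequencies is $O(\sqrt{k/s})$~\cite[Theorem 8.3.23]{Ver18}. Hence the event
\[
\mathcal G=\Big\{\sum_i\ip w{\omega_i}^2\ge\frac{c_0^4}{512}\cdot\frac sb\ \text{ for all unit }w\in E\Big\}
\]
has probability at least $0.9$.

Set $f(u)=\E[\mathbf 1_{\mathcal G}\,S\bar h(Sb^{-1/p}u+\zeta)]$. This function is odd and satisfies the approximation bound. Condition on atoms for which $\mathcal G$ holds. The projection of $\zeta$ onto $E$ is then Gaussian, with variance $\Omega(s^{-2\beta}/b)$ in every direction of $E$. By Pinsker's inequality, shifting a Gaussian with covariance $\Sigma$ by $\Delta$ changes the mean of a $[-1,1]$-valued function by at most $\|\Sigma^{-1/2}\Delta\|_2$. So $f$ has Lipschitz constant $O(b^{-1/p}s^\beta\sqrt b)=O((k/b)^\beta)$.
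\end{proof}

\begin{lemma}\label{lem:block}
There are $b_0,c>0$, depending only on $p$, with the following property. Let $U$ be block diagonal, and suppose that $t$ of its blocks are Kashin matrices of size $b\ge b_0$. If
\[
\eps n\le c\,t\max\{1,(b/k)^\beta\}\qquad\text{and}\qquad\delta\le c/n,
\]
then $\cE_k(X_U;n,\eps,\delta)\gtrsim t^{-1/q}$.
\end{lemma}

\begin{proof}
Let $\Lambda=C(k/b)^\beta$ be the Lipschitz bound of Lemma~\ref{lem:smooth}, and define $M$ as in Lemma~\ref{lem:finger}. Let $\eta>0$ be a small constant and $\alpha=\eta^2t^{-1/q}$.

Independently for each block $j\in[t]$, draw $\theta_j$ and $G_{j,1},\dots,G_{j,M}$ as in Lemma~\ref{lem:finger}. These vectors determine a distribution $\cP$. To sample from it, draw a uniform pair $(J,I)\in[t]\times[M]$, a uniform sign $S$, and a fresh vector $\zeta$ as in Lemma~\ref{lem:smooth} for block $J$. Form the vector
\[
a^\circ=\eta\big(Sb^{-1/p}G_{J,I}+\zeta\big),
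\]
supported on block $J$. The label is $y=S\alpha$. The feature is $a=a^\circ$ if $\|a^\circ\|\le1$, and $a=0$ otherwise. All expectations below include the random choice of $\cP$.

An atom drawn $l$ times has a coefficient in $\zeta$ whose $p$th absolute moment is at most $l^{p/2}/s\le l/s$. Hence $\E\|\zeta\|\le1$. Also $\E\|b^{-1/p}G_{J,I}\|_p\le\sqrt2$. By Markov's inequality, $\Pr[\|a^\circ\|>1]\le3\eta$.

\medskip\noindent\textbf{Bounding the risk of the benchmark.}
Let $x^\circ$ equal $\eta(tb)^{-1/q}\theta_j$ on each block $j\in[t]$, and zero elsewhere. By rotation invariance, $\E\|A^\top x^\circ\|_q^q=O(\eta^q)$. So $\|x^\circ\|_*\le1$ except with probability $O(\eta)$. Moreover,
\[
\ip{x^\circ}{a^\circ}=\alpha\Big(S\,\frac{\ip{\theta_J}{G_{J,I}}}b+b^{-1/q}\ip{\theta_J}\zeta\Big).
\]
Here $\ip{\theta_J}{G_{J,I}}$ has mean $b$ and variance $3b$, and $\E\ip{\theta_J}\zeta^2=s^{-2\beta}\le1$. Use $x^\circ$ when it is feasible and $0$ otherwise. If either $x^\circ$ or $a^\circ$ is replaced by zero, the loss is $\alpha$. Thus
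\begin{equation}\label{eq:bench}
\E\min_{\|x\|_*\le1}F(x)\le\alpha\big(3b^{-1/q}+O(\eta)\big).
\end{equation}

\medskip\noindent\textbf{Bounding the risk of the learner.}
Let $h$ be the output of a private learner of width $k$, and define $\bar h$ as in~\eqref{eq:clip}. Apply Lemma~\ref{lem:smooth} to the restriction of $\bar h(\eta\,\cdot)$ to block $j$, and call the result $f_j$. It is a post-processing of $h$.

After conditioning on the vectors of the other blocks, $\cP$ has the form required by Lemma~\ref{lem:finger}. For small $c$, that lemma gives $\E f_j(G_{j,1})\le0.1$, and by symmetry the same holds for every $G_{j,i}$. Hence $\E\,S\bar h(a^\circ)\le0.2$. By~\eqref{eq:clip},
\[
\E F(h)\ge\alpha(0.8-6\eta).
\]
Subtract~\eqref{eq:bench}, and take $\eta$ small and $b_0$ large. The expected excess risk is at least $\alpha/2$ on average over $\cP$, and so for some $\cP$.
\end{proof}

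\begin{proof}[Proof of Theorem~\ref{thm:law}(ii)]
Let $d'$ be the largest power of two with $d'(1+\log_2d')\le d$, so that $d'\gtrsim d/\log(2d)$. Let $U$ be block diagonal, with $d'/b$ Kashin blocks of size $b$ for each $b\in\{1,2,4,\dots,d'\}$, padded by the identity.

Put $N=\eps n$ and $K=d'/k$. With $b=d'/t$, the first hypothesis of Lemma~\ref{lem:block} reads $N\le c\max\{t,t^{1-\beta}K^\beta\}$. It holds whenever
\[
t\ge CN\min\big\{1,(N/K)^{\beta/(1-\beta)}\big\}.
\]
Let $t\ge1$ be the smallest power of two satisfying this inequality. The upper bound on $n$ ensures $d'/t\ge b_0$. The lemma gives $\cE_k\gtrsim t^{-1/q}\gtrsim\Rate(N,K)$.

For the non-private bound, let $a$ be uniform over $2n$ standard basis vectors belonging to blocks of size one. Assign each of these vectors an independent uniform label $\pm(4n)^{-1/q}$. Some $x$ with $\|x\|_*=1$ has zero risk. A test point is absent from the sample with probability at least $1/2$. In that case every prediction has expected loss at least $(4n)^{-1/q}$.
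\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}

We use two classical results. Recall that $X$ has \emph{type} $p'$ with constant $C'$ if $\E\|\sum_iS_ia_i\|\le C'(\sum_i\|a_i\|^{p'})^{1/p'}$ for all finite sequences $(a_i)$ in $X$, where the $S_i$ are independent uniform signs.

\begin{lemma}[\cite{Pis73}]\label{lem:pisier}
For every $N$ there are $p'\in(1,2]$ and $C'$ such that each normed space either has type $p'$ with constant $C'$, or contains vectors $a_1,\dots,a_N$ in its unit ball with $\|\sum_iu_ia_i\|\ge\|u\|_1/2$ for all $u\in\R^N$.
\end{lemma}

\begin{lemma}[\cite{Mau74}]\label{lem:maurey}
Let $X$ have type $p'$ with constant $C'$, and let $1<p<p'$. Suppose that nonzero functionals $w_1,\dots,w_D$ satisfy $\sum_i|\ip{w_i}a|^{1/2}\le\|a\|^{1/2}$ for all $a$. Then there are positive weights $\pi_i$ summing to one such that
\[
\Big(\sum_i\pi_i\big|\ip{w_i}a/\pi_i^2\big|^p\Big)^{1/p}\le C''\|a\|\quad\text{for all }a,
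\]
where $C''$ depends only on $p,p',C'$.
\end{lemma}

The main step extracts such functionals from a private learner.

\begin{lemma}\label{lem:embed}
For all $k,n$ there is $\kappa\in(0,1)$ with the following property. If $\cE_k(X;n,1,e^{-3n})\le1/5$, then there are finitely many functionals $w_i$ such that
\[
\kappa<\sum_i|\ip{w_i}a|^{1/2}<1\quad\text{whenever }\|a\|=1 .
\]
\end{lemma}

\begin{proof}
Suppose there are no such functionals. We show that the excess risk exceeds $1/5$ if $\kappa$ is small in terms of $k$ and $n$.

\medskip\noindent\textbf{Duality.}
Consider the continuous functions on the unit sphere of $X$. The convex cone of finite sums $\sum_i|\ip{w_i}\cdot|^{1/2}$ is disjoint from the open convex set of functions with values in $(\kappa,1)$. By Hahn--Banach, some nonzero signed measure $\sigma_+-\sigma_-$ is nonpositive on the cone and nonnegative on this set. The second property gives $\|\sigma_-\|\le\kappa\|\sigma_+\|$. The cone contains a strictly positive function, so both parts are nonzero. Normalizing them gives probability measures $\mu,\nu$ on the sphere with
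\begin{equation}\label{eq:dual}
\E_{u\sim\mu}|\ip wu|^{1/2}\le\kappa\,N(w)\quad\text{for all }w,\qquad N(w):=\E_{\omega\sim\nu}|\ip w\omega|^{1/2}.
\end{equation}
In particular, $\mu$ is supported in the span $Y$ of the support of $\nu$.

\medskip\noindent\textbf{The hard distributions.}
Let $\zeta=\sum_iS_i\Gamma_i^{-2}\omega_i$. Here the $\Gamma_i$ are the arrival times of a unit-rate Poisson process, the $S_i$ are uniform signs, and $\omega_i\sim\nu$, all independently. Then $\|\zeta\|\le\sum_i\Gamma_i^{-2}$, which is almost surely finite and has a law that does not depend on $X$. The exponential formula gives
\begin{equation}\label{eq:cf}
\E e^{\mathrm i\ip w\zeta}=e^{-c_*N(w)},\qquad c_*=\int_0^\infty(1-\cos(r^{-2}))\,dr\in(0,\infty).
\end{equation}
Choose $\eta=\eta(n)>0$ so that $\Pr[\eta\sum_i\Gamma_i^{-2}>1/20]\le e^{-n}/40$.

For a unit vector $u\in Y$, define $\cP_u$ as follows. Draw a uniform sign $S$ and a fresh $\zeta$, and set $y=S/2$. Set $a=Su/2+\eta\zeta$ if $\eta\|\zeta\|\le1/20$, and $a=Su/2$ otherwise. A norming functional of $u$ has risk at most $1/20$.

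\medskip\noindent\textbf{A fixed predictor works for few $u$.}
Fix $h$ of width $k$, and let $\operatorname{adv}(h,u)=(\E_{\cP_u}S\bar h(a))_+$, with $\bar h$ as in~\eqref{eq:clip}. Let $E$ be the span of the $k$ functionals of $h$, restricted to $Y$. Then $\operatorname{adv}(h,u)\le e^{-n}/20+\Delta(u)$, where $\Delta(u)$ is the total variation distance between $\eta\zeta+u/2$ and $\eta\zeta-u/2$ as seen through $E$. If $E=\{0\}$, then $\Delta(u)=0$. Assume otherwise.

The set $\{w\in E:N(w)\le1\}$ is compact with nonempty interior. Choose a basis $w_1,\dots,w_l$ of $E$ in this set with the largest absolute determinant. By Cramer's rule, every element of the set has coordinates in $[-1,1]$ in this basis. By homogeneity,
\[
N\Big(\sum_ir_iw_i\Big)\ge\|r\|_\infty^{1/2}\quad\text{for all }r\in\R^l .
\]
Let $\zeta'=(\ip{w_i}\zeta)_{i\le l}$. By~\eqref{eq:cf} and Fourier inversion, $\zeta'$ has a density that is Lipschitz with a constant $C_k$ depending only on $k$. For every $R\ge1$ and every shift $v$,
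\[
\mathrm{TV}(\zeta',\zeta'+v)\le\Pr[\|\zeta'\|_\infty>R]+(2R)^kC_k\|v\|_\infty .
\]
Since $N(w_i)\le1$, each coordinate of $\zeta'$ is symmetric $\frac12$-stable with bounded scale. So the first term tends to zero as $R\to\infty$, at a rate depending only on $k$. Hence $\mathrm{TV}(\zeta',\zeta'+v)\le\varpi_k(\|v\|_\infty)$, where $\varpi_k$ is nondecreasing, depends only on $k$, and tends to zero at zero.

By~\eqref{eq:dual} and Markov's inequality, $\max_i|\ip{w_i}u|\le\kappa$ except with $\mu$-probability $k\sqrt\kappa$. Thus $\E_\mu\Delta(u)\le\varpi_k(\kappa/\eta)+k\sqrt\kappa$. For $\kappa$ small in terms of $k$ and $n$, we conclude that
\[
\E_{u\sim\mu}\operatorname{adv}(h,u)\le e^{-n}/10\quad\text{for every $h$ of width $k$}.
\]

\medskip\noindent\textbf{Privacy.}
Draw $u\sim\mu$, and let $h$ be the output of a $(1,e^{-3n})$-DP learner on $n$ examples from $\cP_u$. Compare its law with the output law on one fixed dataset. Group privacy gives
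\[
\E\operatorname{adv}(h,u)\le e^n\cdot e^{-n}/10+ne^{-2n}<1/4 .
\]
By~\eqref{eq:clip}, the expected excess risk is at least $3/8-1/20>1/5$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\emph{(a) implies (b).} Map each feature to $z=\iota a\in B_p^D$. By Hahn--Banach, every $x$ with $\|x\|_*\le1$ can be written as $\ip xa=C_0\ip v{\iota a}$ with $v\in B_q^D$. Apply Lemmas~\ref{lem:erm} and~\ref{lem:sketch} with $V=\R^D$, the loss $\ell(C_0\,\cdot\,;y)/C_0$, and
\[
m=\Big\lfloor c\big(\eps n/\sqrt{\log(1/\delta)}\big)^{2/3}\Big\rfloor .
\]
If $m=0$, output zero. Otherwise the second privacy condition of Lemma~\ref{lem:sketch} holds, and the linear predictor $a\mapsto C_0\ip{\tilde v}{\iota a}$ has expected excess risk $O(C_0m^{-1/q})$. This proves (b) with $c_1=2/(3q)$.

\medskip\noindent\emph{(b) implies (c).} With $\eps=1$ and $\delta=e^{-3n}$, the bound is $C_1(3/n)^{c_1/2}$. Take $k=1$ and $n$ large.

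\medskip\noindent\emph{(c) implies (a).} Suppose some $X\in\mathcal X$ contains vectors $a_1,\dots,a_{2n}$ as in Lemma~\ref{lem:pisier}. By Hahn--Banach, every labeling of them by $\pm1/2$ is realized by some $x$ with $\|x\|_*\le1$. Under the uniform distribution on these vectors with a random labeling, every learner has expected excess risk at least $1/4$. This contradicts (c). So all $X\in\mathcal X$ have type $p'>1$, with common $p'$ and $C'$.

Fix $p\in(1,p')$, and apply Lemma~\ref{lem:maurey} to the nonzero functionals from Lemma~\ref{lem:embed}. By monotonicity of power means,
\[
\kappa^2\|a\|\le\Big(\sum_i\pi_i\big|\ip{w_i}a/\pi_i^2\big|^{1/2}\Big)^2\le\Big(\sum_i\pi_i\big|\ip{w_i}a/\pi_i^2\big|^p\Big)^{1/p}\le C''\|a\| .
\]
The map $\iota a=(\pi_i^{1/p-2}\ip{w_i}a/C'')_i$ satisfies (a) with $C_0=C''/\kappa^2$.
\end{proof}

\section{Related Work}

Dimension-independent private learning of Euclidean generalized linear models goes back to Jain and Thakurta~\cite{JT14}, and was sharpened in~\cite{SSTT21,BGM21,ABG22}. Li et al.~\cite{LLH22} extended it to restricted Lipschitz objectives, and Ma et al.~\cite{MMZ22} to objectives with a bounded Hessian trace. Bombari and Mondelli~\cite{BM24} showed that privacy can be asymptotically free for overparameterized random features. These works show that large models are compatible with privacy, but none of them rules out small ones. For non-Euclidean norms, the general convex bounds of~\cite{BGN21,GLL23} depend on the dimension. The non-Euclidean lower bound of~\cite{ABG22} does not involve model size. Ganesh et al.~\cite{GHN23} proved that a different resource, public pretraining, can be necessary.

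Separations between proper and improper private learning have long been known under pure DP~\cite{BKN10}, although the standard example of point functions disappears under approximate DP~\cite{BNS13}. Theorem~\ref{thm:law} holds under approximate DP, allows improper learners, and quantifies the effect of their size. It is similar in spirit to the law of robustness of Bubeck and Sellke~\cite{BS21}, in which a different requirement forces overparameterization. To our knowledge, it is the first tight trade-off in which privacy alone forces a wider model.

The closest precedent for Theorem~\ref{thm:char} is the theorem of Andoni, Krauthgamer and Razenshteyn~\cite{AKR18} that norms with constant-size distance sketches embed into $\ell_r$ for $r<1$. Together with the link between pure DP and one-way communication~\cite{FX15}, it suggested the form of our result. Our proof is direct and uses neither.

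Several ingredients come from earlier work. The upper bound combines output perturbation~\cite{CMS11} with sample-and-aggregate~\cite{NRS07}. Lemma~\ref{lem:sketch} adapts stable sketches~\cite{Ind06} and precision sampling~\cite{AKO11}, and Lemma~\ref{lem:decode} is a standard Lasso estimate. Lemma~\ref{lem:finger} builds on fingerprinting~\cite{BUV14,DSS15}, and on the idea that privacy yields distributional stability at a quadratic cost in samples~\cite{BGH23}. Lemma~\ref{lem:smooth} uses the small-ball method~\cite{KM15} and the view of linear measurements as a Gaussian channel~\cite{PW11}. The series in Lemma~\ref{lem:embed} is the LePage representation of a stable vector~\cite{LWZ81}.

\section{Conclusion}

Privacy can make a larger model necessary even when a single neuron is statistically optimal. For features that are compressible in two bases, width substitutes for data at an explicit rate until $k\cdot\eps n\approx d$. For general norms, an embedding into $\ell_p$ with $1<p<2$ decides whether bounded width gives a dimension-independent guarantee of the usual form.

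Three things remain open. The two sides of Theorem~\ref{thm:law} differ by powers of $\log d$ and $\log(1/\delta)$. Theorem~\ref{thm:char} does not characterize what is possible when $\delta$ is only polynomially small in $n$. Finally, our results concern a mathematical model, and we have not tested whether the same mechanism operates in private fine-tuning. It suggests an experiment: on a fixed frozen representation, widening the head may help private training even where it does not help non-private training.

\begin{thebibliography}{WWWW99}\small
\bibitem[ABG+22]{ABG22} R. Arora, R. Bassily, C. Guzm\'an, M. Menart, E. Ullah. Differentially private generalized linear models revisited. NeurIPS, 2022.
\bibitem[AKO11]{AKO11} A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
\bibitem[AKR18]{AKR18} A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. SIAM J. Comput., 2018.
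\bibitem[BE02]{BE02} O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
\bibitem[BGH+23]{BGH23} M. Bun et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.
\bibitem[BGM21]{BGM21} R. Bassily, C. Guzm\'an, M. Menart. Differentially private stochastic optimization: New results in convex and non-convex settings. NeurIPS, 2021.
\bibitem[BGN21]{BGN21} R. Bassily, C. Guzm\'an, A. Nandi. Non-Euclidean differentially private stochastic convex optimization. COLT, 2021.
\bibitem[BKN10]{BKN10} A. Beimel, S. Kasiviswanathan, K. Nissim. Bounds on the sample complexity for private learning and private data release. TCC, 2010.
\bibitem[BM24]{BM24} S. Bombari, M. Mondelli. Privacy for free in the overparameterized regime. arXiv:2410.14787, 2024.
\bibitem[BNS13]{BNS13} A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: Pure vs.\ approximate differential privacy. RANDOM, 2013.
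\bibitem[BS21]{BS21} S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.
\bibitem[BST14]{BST14} R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.
\bibitem[BUV14]{BUV14} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem[CMS11]{CMS11} K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
\bibitem[DBH+22]{DBH22} S. De, L. Berrada, J. Hayes, S. Smith, B. Balle. Unlocking high-accuracy differentially private image classification through scale. arXiv:2204.13650, 2022.
\bibitem[DH01]{DH01} D. Donoho, X. Huo. Uncertainty principles and ideal atomic decomposition. IEEE Trans. Inf. Theory, 2001.
\bibitem[DR14]{DR14} C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci., 2014.
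\bibitem[DSS+15]{DSS15} C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
\bibitem[E+22]{E22} N. Elhage et al. Toy models of superposition. arXiv:2209.10652, 2022.
\bibitem[FX15]{FX15} V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. SIAM J. Comput., 2015.
\bibitem[GHN+23]{GHN23} A. Ganesh et al. Why is public pretraining necessary for private model training? ICML, 2023.
\bibitem[GLL+23]{GLL23} S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian. Private convex optimization in general norms. SODA, 2023.
\bibitem[Ind06]{Ind06} P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.
\bibitem[JT14]{JT14} P. Jain, A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML, 2014.
\bibitem[Kas77]{Kas77} B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat., 1977.
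\bibitem[KM15]{KM15} V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015.
\bibitem[LLH+22]{LLH22} X. Li, D. Liu, T. Hashimoto, H. Inan, J. Kulkarni, Y. T. Lee, A. Thakurta. When does differentially private learning not suffer in high dimensions? NeurIPS, 2022. arXiv:2207.00160.
\bibitem[LTLH22]{LTLH22} X. Li, F. Tram\`er, P. Liang, T. Hashimoto. Large language models can be strong differentially private learners. ICLR, 2022.
\bibitem[LWZ81]{LWZ81} R. LePage, M. Woodroofe, J. Zinn. Convergence to a stable distribution via order statistics. Ann. Probab., 1981.
\bibitem[Mau74]{Mau74} B. Maurey. Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. Ast\'erisque 11, 1974.
\bibitem[MMZ22]{MMZ22} Y.-A. Ma, T. Marinov, T. Zhang. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv:2206.01836, 2022.
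\bibitem[NRS07]{NRS07} K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
\bibitem[Pis73]{Pis73} G. Pisier. Sur les espaces de Banach qui ne contiennent pas uniform\'ement de $\ell^1_n$. C. R. Acad. Sci. Paris, 1973.
\bibitem[PW11]{PW11} E. Price, D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. FOCS, 2011.
\bibitem[SSTT21]{SSTT21} S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.
\bibitem[Sza78]{Sza78} S. Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell^1_n$. Bull. Acad. Polon. Sci., 1978.
\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. First edition, Cambridge University Press, 2018.
\bibitem[YNB+22]{YNB22} D. Yu et al. Differentially private fine-tuning of language models. ICLR, 2022.
\end{thebibliography}

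\end{document}
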